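\documentclass[12pt,a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{The interior bang-bang principle for multitime linear PDE systems and its critical exponent $1/2$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider multitime linear systems $\partial x/\partial t^\alpha=M_\alpha x+N_\alpha u_\alpha$ with a completely integrable homogeneous part, Lipschitz states, and each $u_\alpha$ confined to a polytope around the origin. The interior bang-bang principle asks that every point in the relative interior of the attainable set be reached by a control with values in the vertices. For analytic coefficients and $N_\alpha$ of constant rank, in particular for autonomous systems, we give an explicit necessary and sufficient condition for this principle to hold for all polytopes.

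There are three types of systems. For the first, finitely many switchings suffice. For the second, the principle holds with controls whose $L^1$ modulus of continuity is $O(\sqrt h)$, and for polytopes in generic position no bang-bang control has a modulus of smaller order. For the third, with polytopes in generic position, there is no bang-bang control at all, even locally. The exponent $1/2$ comes from a lower bound and a matching construction for nonlinear switched systems that violate the Frobenius conditions. An example shows that bang-bang controls can miss boundary points of the attainable set in the second type.
\end{abstract}

AMS Subject Classification: 49J30, 93B03, 93C20, 35R70, 58A17.

Keywords: multitime bang-bang principle, complete integrability conditions, discontinuous controls, convex integration.

\section{Introduction}

A multitime controlled system prescribes every partial derivative of the state, each one through its own control. The controls are therefore tied together by complete integrability conditions, and they cannot be switched at will. The bang-bang problem asks whether a state reached with bounded controls can also be reached with controls taking only extreme values.

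For a single time the answer is affirmative: \cite{LS} (measurable controls), \cite{Ha}, \cite{Le} (finitely many switchings for analytic coefficients). Systems with several times were studied in \cite{Kh} (controllability of Pfaff systems), \cite{Ud} (controllability, observability and a multitime bang-bang principle), \cite{GU}, \cite{GU2} (controllability criteria for $\mathcal C^1$ controls). In the last section of \cite{GU}, Ghiu and Udri\c ste point out a difficulty with the discontinuous controls of \cite{Ud}. When the integrability conditions are imposed only piecewise, the state need not be continuous, nor determined by its initial value. This leaves open whether there is a multitime bang-bang principle with continuous states.

We answer this question for the relative interior of the attainable set, when the coefficients are analytic and the input matrices have constant rank. For constant matrices the answer reads as follows. The principle holds for all control polytopes if and only if, for each pair of times $\alpha\ne\beta$, either $M_\alpha N_\beta=M_\beta N_\alpha=0$, or $N_\alpha$ and $N_\beta$ have the same image and this image is invariant under $M_\alpha$ and $M_\beta$.

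We also find how irregular the controls must be. Suppose that the second alternative is needed for some pair, and that the polytopes are in generic position. Then no choice of vertices satisfies the integrability conditions, so a bang-bang control cannot be constant on any open set. Nevertheless, bang-bang controls reach the whole relative interior of the attainable set. A translation of length at most $h$ changes the controls that we construct on a set of measure $O(\sqrt h)$, and no bang-bang control does better.

The closest analytic results belong to two other fields. Lipschitz solutions of gradient inclusions, with no further regularity, are provided by \cite{Gr}, \cite{MS}, \cite{MSy} (convex integration) and \cite{BF}, \cite{DM} (Baire category). Solutions with a fractional derivative of a positive, non-optimal order are constructed in \cite{RZZ} for inclusions from elasticity. The exponent $1/2$ appears in the work of Alberti, Massaccesi and Merlo \cite{AMM}, which builds on results of Delladio. They prove that a set on which a surface is tangent to a non-involutive distribution is negligible if its indicator is in $W^{\sigma,1}$ with $\sigma>1/2$. For $\sigma<1/2$ they construct such sets of positive measure. The control problem requires tangency \emph{almost everywhere}, to one of finitely many distributions. We obtain this, and we reach the critical order in both directions.

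Section 2 contains the lower bound and the construction, for nonlinear switched PDE systems. Section 3 proves the bang-bang theorems for nonautonomous linear systems. The autonomous case and four examples are treated in Section 4. The comments in Section 5 concern the meaning and the limits of the results.

\section{Switched PDE system of first order}

Everywhere, $m\ge2$, $\partial_\alpha=\partial/\partial t^\alpha$, and repeated indices are not summed. The canonical basis of $\R^m$ is $\mathbf i_1,\dots,\mathbf i_m$. A {\it box} is a product of bounded open intervals, and a {\it cube} is a box with equal sides. We fix $T=(T^1,\dots,T^m)$ with $T^\alpha>0$ and put $\Omega=\prod_\alpha(0,T^\alpha)$. The Lebesgue measure of $A$ is $|A|$. The matrix $\nabla x$ has the columns $\partial_\alpha x$, and the norm of a matrix is the largest Euclidean norm of its columns.

Let $E_1,\dots,E_m$ be finite sets and $E=E_1\times\dots\times E_m$. Let $X_\alpha:\overline\Omega\times\R^n\times E_\alpha\to\R^n$ be of class $\mathcal C^1$ in $(t,x)$. We consider the switched system
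\begin{equation}\label{sw}
\partial_\alpha x(t)=X_\alpha(t,x(t),u_\alpha(t)),\qquad \alpha=\overline{1,m}.
\end{equation}
For $e\in E$, we denote by $X(t,x,e)$ the matrix with the columns $X_\alpha(t,x,e_\alpha)$. The constant control $e$ satisfies the Frobenius conditions when all the {\it defects}
$$
K_{\alpha\beta}(t,x,e)=\frac{\partial X_\beta}{\partial t^\alpha}+\frac{\partial X_\beta}{\partial x}X_\alpha-\frac{\partial X_\alpha}{\partial t^\beta}-\frac{\partial X_\alpha}{\partial x}X_\beta
$$
vanish.

\begin{definition}
A solution of $(\ref{sw})$ on a box $O\subseteq\Omega$ consists of a Lipschitz function $x:\overline O\to\R^n$ and a Borel function $u:O\to E$ which satisfy $(\ref{sw})$ almost everywhere.

The switching modulus of a measurable function $u$ with finitely many values is
$$
\omega_O(u,h)=\sup_{|a|\le h}\big|\{t\in O:\ t+a\in O,\ u(t+a)\ne u(t)\}\big|.
$$
\end{definition}

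Up to constant factors, this is the $L^1$ modulus of continuity. Hence it tends to $0$ with $h$. It is $O(h)$ if $u$ switches only on finitely many hyperplanes.

Our first theorem says that violating the Frobenius conditions has a cost. As in \cite{AMM}, the starting point is integration along small closed contours.

\begin{theorem}\label{rigid}
Let $x$ be Lipschitz on a box $O\subseteq\Omega$, let $e\in E$, and let $A\subseteq O$ be a Borel set such that $\nabla x=X(t,x,e)$ a.e.\ on $A$. If some $K_{\alpha\beta}(t,x(t),e)$ is nonzero on a subset of $A$ of positive measure, then
$$\liminf_{h\to0}h^{-1/2}\omega_O(\mathbf 1_A,h)>0.$$
Consequently, if $(x,u)$ is a solution on $O$ and some $K_{\alpha\beta}(t,x(t),u(t))$ is nonzero on a set of positive measure, then
\begin{equation}\label{lower}
\liminf_{h\to0}h^{-1/2}\omega_O(u,h)>0.
\end{equation}
\end{theorem}

\begin{proof}
Write $\omega(h)=\omega_O(\mathbf 1_A,h)$. Let $\gamma(t,r)$ be the square contour with the successive vertices $t$, $t+r\mathbf i_\alpha$, $t+r\mathbf i_\alpha+r\mathbf i_\beta$, $t+r\mathbf i_\beta$, and put
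$$
I(t,r)=\int\limits_{\gamma(t,r)}X_\alpha(\tau,x(\tau),e_\alpha)\,\mathrm d\tau^\alpha+X_\beta(\tau,x(\tau),e_\beta)\,\mathrm d\tau^\beta .
$$
At almost every $t\in A$, the function $x$ is differentiable and $\nabla x=X(t,x,e)$. At such a point, the first order expansions of the integrands give $r^{-2}I(t,r)\to K_{\alpha\beta}(t,x(t),e)$. Hence there are $c,r_1>0$ and a set $Z\subseteq A$ of positive measure, at positive distance from $\partial O$, such that $|I(t,r)|\ge cr^2$ for $t\in Z$ and $r\le r_1$.

Let $L$ bound both $|X(\tau,x(\tau),e)|$ and the Lipschitz constant of $x$. For small $h$, define $r$ by $h=cr^2/(8L)$. Let $\ell(t)$ be the length of $\gamma(t,r)\setminus A$. For almost every $t$, the equations hold at almost every point of $\gamma(t,r)\cap A$. Since the integral of $\mathrm dx$ along the contour is zero, we get $|I(t,r)|\le2L\ell(t)$. Thus $\ell\ge4h$ a.e.\ on $Z$. On the other hand,
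$$\int_Z\ell(t)\,\mathrm dt\le4r\,\omega(2r)=o(r).$$
So, for small $h$, we have $4h\le\ell<r/2$ on a set $Z'\subseteq Z$ with $|Z'|\ge|Z|/2$.

Fix $t\in Z'$. On one side $J$ of the contour, the length of $J\setminus A$ lies in $[h,r/2)$. We claim that the pairs $(\tau,\tau')\in(J\setminus A)\times(J\cap A)$ with $|\tau-\tau'|\le h$ form a set of area at least $h^2/16$. Choose $l\in[h/2,h]$ such that $r/l$ is an integer. If $J\setminus A$ fills exactly half of some subinterval of length $l$, this subinterval contributes $l^2/4$. Otherwise, by continuity and because $J\setminus A$ has length less than $r/2$, it fills less than half of every such subinterval. Dividing $J$ into $r/l$ equal parts, we then find an area of at least $hl/2$. The claim follows.

The function $\mathbf 1_A$ takes different values at the two points of each such pair. We parametrize a pair by its side, the position of its first point on that side, and the distance between its points. Integration over $t\in Z'$ gives
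$$
\frac{|Z|}{2}\cdot\frac{h^2}{16}\le4\,r\,h\,\omega(h).
$$
Since $r$ is a constant multiple of $\sqrt h$, the first statement is proved. For the second, take $A=\{u=e\}$ with a suitable $e$.
\end{proof}

We now prepare the converse construction. It uses three known ideas: gradients that approach the prescribed values through open sets \cite{Gr}, \cite{MS}, layers that branch near a boundary \cite{KM}, and a simultaneous count of the volume and the size of the modified pieces \cite{RZZ}. The point is to combine them with no loss in the exponent.

We fix $s=3/4$; only $1/2<s<1$ matters. A cube $Q$ has the centre $t_Q$, the side $r_Q$ and the {\it weight}
$$[Q]=|Q|\,r_Q^{-s}.$$
A {\it tiling} of an open set is a countable family of disjoint cubes contained in it and covering it up to a null set.

We shall often modify a Lipschitz function on the cubes of a tiling, keeping its values on the boundary of each cube and a common bound for the gradients. The result is Lipschitz, because the modification is a sum of uniformly Lipschitz functions which vanish outside disjoint open sets.

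\begin{proposition}\label{whitney}
Let $Q$ be a cube and $\Gamma$ a closed set such that
$$|\{t\in Q:\dist(t,\Gamma)\le h\}|\le C_0\,h\,r_Q^{m-1},\qquad\forall h>0.$$
Then $Q\setminus\Gamma$ has a tiling of total weight at most $C[Q]$, where $C=C(m,C_0)$.
\end{proposition}

\begin{proof}
Take the maximal dyadic subcubes of $Q$ which do not meet $\Gamma$. For $i\ge1$, those of side $2^{-i}r_Q$ lie within distance $2^{1-i}\sqrt m\,r_Q$ of $\Gamma$. Their total volume is at most $C2^{-i}|Q|$, so their total weight is at most $C2^{-i(1-s)}[Q]$. We sum over $i$.
\end{proof}

\begin{proposition}\label{flat}
Let $y:\overline Q\to\R^n$ be Lipschitz, with $|\nabla y-F|\le\sigma$ a.e.\ for a constant matrix $F$. There is a Lipschitz function $\tilde y$, equal to $y$ on $\partial Q$, such that $|\nabla\tilde y-F|\le C\sigma$ a.e.\ and $\tilde y$ is affine on each cube of a tiling of $Q$ of total weight at most $C[Q]$. Here $C=C(m)$.
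\end{proposition}

\begin{proof}
We may assume $Q=(0,1)^m$ and $F=0$. Put $d=\dist(\cdot,\partial Q)$. For $i\ge1$, the shell $\{2^{-i-1}\le d\le2^{-i}\}$ is a union of at most $C2^{i(m-1)}$ closed dyadic cubes of side $2^{-i-1}$. Consider the faces, of all dimensions, of these cubes. Replace the faces lying on the outer surface of a shell by the smaller faces of the next shell which cover them. Triangulate the resulting cells in order of increasing dimension, joining the centre of each cell to its already triangulated boundary. This gives a locally finite triangulation of $Q$. Each dyadic cube contains a bounded number of simplices, and only finitely many shapes occur, up to similarity.

Let $\tilde y$ be the piecewise affine interpolant of $y$. Then $|\nabla\tilde y|\le C\sigma$ and $|\tilde y-y|\le C\sigma d$, so the boundary values are preserved. In each dyadic cube, apply Proposition \ref{whitney} to the union of the boundaries of the simplices. The total weight is at most $C\sum_i2^{i(m-1)}2^{-i(m-s)}<\infty$.
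\end{proof}

The next proposition is the main step. It brings a gradient closer to the prescribed values, decreases a weighted count of the cubes, and changes the control only on a small set.

\begin{proposition}\label{step}
Given $m,n,E$ and $L,\delta>0$, there are $\rho\in(0,1/2)$ and $C_*>0$ with the following property.

Let $f_\alpha:E_\alpha\to\R^n$ satisfy $|f_\alpha|\le L$ and $\overline B(0,2\delta)\subseteq\conv f_\alpha(E_\alpha)$. Denote by $f(e)$ the matrix with the columns $f_\alpha(e_\alpha)$. Let $0<\ep\le1$, $e\in E$, and let $y$ be an affine function on a cube $Q$ with
$$|\nabla y-(1-\ep)f(e)|\le\delta\ep .$$
Then there are a Lipschitz function $\tilde y$ equal to $y$ on $\partial Q$, a tiling $\mathcal T$ of $Q$, and for each $R\in\mathcal T$ a label $e_R\in E$ and a level $\ep_R\in[\rho\ep,\ep/2]$, such that:

$a)$ on each $R$, the function $\tilde y$ is affine and $|\nabla\tilde y-(1-\ep_R)f(e_R)|\le\delta\ep_R/2$;

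$b)$ $\displaystyle\sum_{R\in\mathcal T}\ep_R^{1-s}[R]\le\frac12\,\ep^{1-s}[Q]$;

$c)$ for each $e'\ne e$, the indicator $\varphi$ of the union of the cubes with label $e'$ satisfies, for all $a\in\R^m$,
$$
\|\varphi\|_{L^1}\le C_*\ep|Q|,\qquad
\|\varphi(\cdot+a)-\varphi\|_{L^1(\R^m)}\le C_*\ep^{1-s}[Q]\,|a|^s .
$$
\end{proposition}

\begin{proof}
By scaling, let $Q=(0,1)^m$. We use two small parameters $\kappa$ and $\eta$, to be chosen in this order. The constants $C$ depend only on $m,n,E,L$.

\smallskip
{\it Step 1. Profiles of one variable.} Fix $\alpha$ and number $E_\alpha$ as $\{0,1,\dots,q\}$, with $e_\alpha=0$. We have $\partial_\alpha y=(1-\ep)f_\alpha(0)+\ep z$ with $|z|\le\delta$. Choose probability vectors $\theta,\theta'$ such that
$$\sum_i\theta_if_\alpha(i)=2z,\qquad\sum_i\theta'_if_\alpha(i)=0.$$
For $0\le\lambda\le\ep/2$, put
$$
\pi_i(\lambda)=\frac{(1-\ep)\mathbf 1_{\{i=0\}}+\frac\ep2\,\theta_i+(\frac\ep2-\lambda)\,\theta'_i}{1-\lambda}.
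$$
This is a probability vector, and
\begin{equation}\label{weights}
(1-\lambda)\sum_i\pi_if_\alpha(i)=\partial_\alpha y,\qquad
\sum_{i\ge1}\pi_i\le\ep,\qquad\Big|\frac{\mathrm d\pi_i}{\mathrm d\lambda}\Big|\le C.
\end{equation}

Given $P>0$, let $p$ be an integer power of $2$ with $p\le P\le2p$. We divide every period $[2pj,2p(j+1)]$, $j\in\mathbb Z$, into consecutive intervals of lengths
$$
P\pi_1,\dots,P\pi_q,\quad p\pi_0,\quad(2p-P)\pi_1,\dots,(2p-P)\pi_q,\quad p\pi_0,
$$
and we give them the labels $1,\dots,q,0,1,\dots,q,0$. The label $i$ occupies the fraction $\pi_i$ of each period. When $P$ is a power of $2$, both choices of $p$ give the same labelling, namely the repetition of the lengths $P\pi_1,\dots,P\pi_q,P\pi_0$.

The nonzero labels occur only in $p\mathbb Z+[0,2\ep p]$. For $P\in[p,2p]$, each division point $b(P,\lambda)$ satisfies
\begin{equation}\label{points}
|\partial b/\partial P|\le\ep,\qquad|\partial b/\partial\lambda|\le Cp.
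\end{equation}

Let $g_\alpha(\tau;P,\lambda)$ be the continuous function of $\tau$ which vanishes at $0$ and has the slope $(1-\lambda)f_\alpha(i)-\partial_\alpha y$ on the intervals with label $i$. By (\ref{weights}), it vanishes on $2p\mathbb Z$. We may therefore compute it by integrating from the left end of the period containing $\tau$. This gives $|g_\alpha|\le CP$ and, for $P,P'\in[p,2p]$,
\begin{equation}\label{glip}
|g_\alpha(\tau;P,\lambda)-g_\alpha(\tau;P',\lambda')|\le C\big(\ep|P-P'|+p|\lambda-\lambda'|\big).
\end{equation}

\smallskip
{\it Step 2. Variable period and level.} With $d(t)=\dist(t,\partial Q)$, put
$$
P(t)=\eta\big(1-\exp(-\kappa d(t)/\eta)\big),\qquad
\lambda(t)=\frac\ep2\exp(-\kappa d(t)/\eta).
$$
Almost everywhere,
\begin{equation}\label{slow}
|\nabla P|\le\kappa,\qquad\ep|\nabla P|\le2\kappa\lambda,\qquad P|\nabla\lambda|\le\kappa\lambda .
\end{equation}
We define on $Q$ the locally Lipschitz function
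$$
w(t)=y(t)+\sum_{\alpha=1}^m g_\alpha\big(t^\alpha;P(t),\lambda(t)\big).
$$
Let $\Gamma$ be the set of $t\in Q$ such that some $t^\alpha$ is a division point of the $\alpha$-th profile, for the parameters $P(t),\lambda(t)$ and some admissible $p$. It is closed in $Q$, and Step 3 shows that it is null. Outside $\Gamma$, the labels of $t^1,\dots,t^m$ form a locally constant function $v(t)\in E$. From (\ref{glip}) and (\ref{slow}),
\begin{equation}\label{gradw}
|\nabla w-(1-\lambda)f(v)|\le C\kappa\lambda\qquad\mbox{a.e.}
\end{equation}
Thus $w$ is Lipschitz. Since $|w-y|\le CP$, we have $w=y$ on $\partial Q$.

\smallskip
{\it Step 3. The switching surfaces.} Assume $\kappa\sqrt m\le1$. Tile $Q$ by the maximal dyadic subcubes $S$ with $r_S\le\inf_SP$. The function $P$ is $\kappa$-Lipschitz, so maximality gives
$$r_S\le P<4r_S\quad\mbox{on }\overline S.$$
Put $\lambda_S=\lambda(t_S)$. The function $\log\lambda$ is $(\kappa/\eta)$-Lipschitz and $r_S\le\eta$. Hence, on $S$,
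\begin{equation}\label{level}
|\lambda-\lambda_S|\le C\kappa\lambda_S,\qquad\lambda_S\le C\lambda .
\end{equation}

Only the values $p=r_S/2,\ r_S,\ 2r_S$ occur on $\overline S$. For each of them, a bounded number of periods meet a projection of $\overline S$ on an axis. For a division point $b$ of such a period, let $\tilde b(t)=b(\tilde P(t),\lambda(t))$, where $\tilde P$ is $P$ truncated to $[p,2p]$. By (\ref{points}) and (\ref{slow}), the Lipschitz constant of $\tilde b$ on $\overline S$ is at most $C\kappa$, which we require to be at most $1/2$.

The set $\Gamma\cap\overline S$ lies in a bounded number of surfaces $\{t\in\overline S:t^\alpha=\tilde b(t)\}$. Within distance $h$ of such a surface we have $|t^\alpha-\tilde b(t)|\le3h/2$. Moreover, $t^\alpha-\tilde b(t)$ increases with $t^\alpha$ at a rate of at least $1/2$. So, for $\Gamma_S=\partial S\cup(\Gamma\cap S)$, Fubini's theorem gives
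\begin{equation}\label{nbh}
|\{t\in S:\dist(t,\Gamma_S)\le h\}|\le Ch\,r_S^{m-1}.
\end{equation}
The location of the nonzero labels, found in Step 1, gives
\begin{equation}\label{minor}
|\{t\in S:v(t)\ne e\}|\le C\ep|S|.
\end{equation}

\smallskip
{\it Step 4. The tiling.} We tile each $S\setminus\Gamma_S$ by Proposition \ref{whitney}. On each of the cubes obtained, $v$ is constant. By (\ref{gradw}) and (\ref{level}), we can apply there Proposition \ref{flat} to $w$, with $F=(1-\lambda_S)f(v)$ and $\sigma=C\kappa\lambda_S$. This defines $\tilde y$ and $\mathcal T$. For $R\subseteq S$ we put $e_R=v|_R$ and $\ep_R=\lambda_S$.

The error in $a)$ is at most $C\kappa\ep_R$. No constant has depended on $\eta$, so we can now fix $\kappa$ such that $a)$ and the previous requirements hold for all $\eta$. The level sets of $d$ have area at most $2m$. Therefore
\begin{align*}
\sum_R\ep_R^{1-s}[R]&\le C\sum_S\lambda_S^{1-s}[S]\le C\int_Q\lambda^{1-s}P^{-s}\,\mathrm dt\\
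&\le C\ep^{1-s}\,\frac{\eta^{1-s}}{\kappa}\int_0^\infty\frac{\exp(-(1-s)\xi)}{(1-\exp(-\xi))^s}\,\mathrm d\xi .
\end{align*}
The last integral is finite. We fix $\eta$ so small that $b)$ holds, and we take $\rho=\frac12\exp(-\kappa/(2\eta))$.

Finally, let $\varphi_S$ be the indicator of $\{t\in S\setminus\Gamma:v(t)=e'\}$, so that $\varphi=\sum_S\varphi_S$ a.e. The first inequality in $c)$ follows from (\ref{minor}). If $\varphi_S(t+a)\ne\varphi_S(t)$, then one of the two points lies in $S$, within distance $|a|$ of $\Gamma_S$. By (\ref{nbh}) and (\ref{minor}),
$$
\|\varphi_S(\cdot+a)-\varphi_S\|_{L^1}\le C|S|\min\{\ep,|a|/r_S\}\le C\ep^{1-s}[S]\,|a|^s.
$$
Since $\sum_S[S]\le C\int_QP^{-s}\,\mathrm dt$, and this integral is finite and depends only on $m,\kappa,\eta$, we obtain $c)$.
\end{proof}

No integrability condition is assumed in the next theorem.

\begin{theorem}\label{flex}
Let $\bar x:\overline\Omega\to\R^n$ be of class $\mathcal C^2$, with
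$$
\partial_\alpha\bar x(t)\in\inter\conv X_\alpha(t,\bar x(t),E_\alpha),\qquad\forall t\in\overline\Omega,\quad\alpha=\overline{1,m}.
$$
For every $\zeta>0$, the system $(\ref{sw})$ has a solution $(x,u)$ on $\Omega$ such that $x=\bar x$ on $\partial\Omega$, $|x-\bar x|\le\zeta$ on $\Omega$, and, for some constant $C$,
\begin{equation}\label{upper}
\omega_\Omega(u,h)\le C\sqrt h,\qquad\forall h>0.
\end{equation}
\end{theorem}

\begin{proof}
After rescaling the times, $\Omega$ is a cube. Taking $x-\bar x$ as the unknown, we may assume $\bar x=0$; the new functions $X_\alpha$ are still of class $\mathcal C^1$. By compactness, after decreasing $\zeta$, there is $\delta>0$ such that $\overline B(0,2\delta)\subseteq\conv X_\alpha(t,x,E_\alpha)$ for $t\in\overline\Omega$, $|x|\le\zeta$. Let $L$ bound the functions $X_\alpha$ and their Lipschitz constants on this set. Take $\rho$ and $C_*$ from Proposition \ref{step}. Let $\mathcal T_0$ be a tiling of $\Omega$ by equal cubes of a small side $r_0$.

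\smallskip
{\it Step 1. The iteration.} We construct Lipschitz functions $x_j$, with $x_j=0$ on $\partial\Omega$ and $|x_j|\le(1-2^{-j})\zeta$, and tilings $\mathcal T_j$ of $\Omega$. Each $Q\in\mathcal T_j$ has a label $e_Q$ and a level $\ep_Q\le2^{-j}$. On $Q$, the function $x_j$ is affine and
\begin{equation}\label{induct}
r_Q\le r_0\ep_Q,\qquad
\big|\nabla x_j-(1-\ep_Q)X(t_Q,x_j(t_Q),e_Q)\big|\le\delta\ep_Q .
\end{equation}
We start with $x_0=0$, all levels equal to $1$, and a constant label.

To obtain $x_{j+1}$, apply Proposition \ref{step} on each $Q\in\mathcal T_j$, with $f=X(t_Q,x_j(t_Q),\cdot)$. If a resulting cube $R$ has $r_R\le r_0\ep_R$, we keep it. Otherwise we divide it into equal dyadic cubes with side in $(r_0\ep_R/2,r_0\ep_R]$, which inherit its label and level. This defines $\mathcal T_{j+1}$.

All gradients are bounded by $L+\delta$. Hence $|x_{j+1}-x_j|\le Cr_Q\le Cr_02^{-j}$ on $Q$. For small $r_0$, this gives the required bound on $x_{j+1}$. If $Q'\in\mathcal T_{j+1}$ and $Q'\subseteq Q$, then
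$$
\big|X(t_{Q'},x_{j+1}(t_{Q'}),\cdot)-f\big|\le Cr_Q\le Cr_0\,\ep_{Q'}/\rho .
$$
These constants do not depend on $j$ or $r_0$. We fix $r_0$ so that also $Cr_0/\rho\le\delta/2$. Then $a)$ implies (\ref{induct}) for $Q'$. From now on, constants may depend on $r_0$.

\smallskip
{\it Step 2. The limit.} The sequence $x_j$ converges uniformly to a Lipschitz function $x$, with $|x|\le\zeta$ and $x=0$ on $\partial\Omega$. Let $u^j=e_Q$ on $Q\in\mathcal T_j$. By $c)$, we have $|\{u^{j+1}\ne u^j\}|\le C2^{-j}$. So, for almost every $t$, the sequence $u^j(t)$ is eventually equal to some $u(t)$. By (\ref{induct}),
$$|\nabla x_j-X(t,x_j,u^j)|\le C2^{-j}\qquad\mbox{a.e.}$$
Dominated convergence shows that $(x,u)$ is a solution.

\smallskip
{\it Step 3. The switching modulus.} Identify $E$ with the canonical basis of a Euclidean space. For $Q\in\mathcal T_j$, put $\psi_Q=(u^{j+1}-u^j)\mathbf 1_Q$. Then $u=u^0+\sum_Q\psi_Q$ in $L^1$, where the sum runs over all generations and $u^0$ is constant.

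Let $0<\mu<1$. We estimate the translates of $\psi_Q$ by the first inequality in $c)$ when $\ep_Q\le\mu$, and by the second one otherwise:
\begin{equation}\label{split}
\omega_\Omega(u,h)\le C\sum_{\ep_Q\le\mu}\ep_Q|Q|+Ch^s\sum_{\ep_Q>\mu}\ep_Q^{1-s}[Q].
\end{equation}
Almost every point lies in one cube of each generation, and the level is at least halved from one generation to the next. Since $1-2s<0$, summing geometric series at each point gives
\begin{equation}\label{geom}
\sum_{\ep_Q\le\mu}\ep_Q|Q|\le2\mu|\Omega|,\qquad
\sum_{\ep_Q>\mu}\ep_Q^{1-2s}|Q|\le C\mu^{1-2s}.
\end{equation}

Let $\Sigma_j$ and $\Theta_j$ be the contributions of $\mathcal T_j$ to the last sums in (\ref{split}) and (\ref{geom}), respectively. A cube of $\mathcal T_0$, or a cube produced by the dyadic division, has $r_Q>r_0\ep_Q/2$. For such a cube, $\ep_Q^{1-s}[Q]\le C\ep_Q^{1-2s}|Q|$. The cubes that were kept are estimated by $b)$; if such a cube has level greater than $\mu$, so does its parent. Therefore
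$$
\Sigma_0\le C\Theta_0,\qquad\Sigma_{j+1}\le\tfrac12\Sigma_j+C\Theta_{j+1},
$$
and $\sum_j\Sigma_j\le2C\sum_j\Theta_j$. We have obtained
$$\omega_\Omega(u,h)\le C\big(\mu+h^s\mu^{1-2s}\big).$$
For $h<1$, the choice $\mu=\sqrt h$ proves (\ref{upper}). For $h\ge1$ it is trivial.
\end{proof}

\section{Bang-bang controlled nonautonomous \\linear PDE system of first order}

Let $D\subseteq\R^m$ be an open convex set containing $\overline\Omega$. Let $M_\alpha:D\to\mathcal M_n(\R)$ and $N_\alpha:D\to\mathcal M_{n,k}(\R)$ be of class $\mathcal C^1$. As in \cite{GU}, we always assume
$$
\partial_\beta M_\alpha+M_\alpha M_\beta=\partial_\alpha M_\beta+M_\beta M_\alpha,\qquad\alpha,\beta=\overline{1,m}.
$$
Then there is an invertible fundamental matrix $\chi(t,t_0)$, determined by $\partial_\alpha\chi=M_\alpha\chi$ and $\chi(t_0,t_0)=I_n$ \cite[Section 2]{GU}. We consider the system
\begin{equation}\label{lin}
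\partial_\alpha x=M_\alpha(t)x+N_\alpha(t)u_\alpha(t),\qquad\alpha=\overline{1,m}.
\end{equation}
By {\it polytopes} we mean compact convex polytopes $U_1,\dots,U_m\subset\R^k$ containing $0$ in their interiors. From now on, $E_\alpha$ is the set of vertices of $U_\alpha$.

\begin{definition}\label{control}
$a)$ A control on a box $O\subseteq\Omega$ is a family of bounded Borel functions $u_\alpha:O\to\R^k$ for which some Lipschitz function $x$ satisfies $(\ref{lin})$ a.e.\ on $O$. It is admissible if $u_\alpha(t)\in U_\alpha$, and bang-bang if $u_\alpha(t)\in E_\alpha$, for all $\alpha$ and almost all $t$.

$b)$ A control on $\Omega$ reaches the point $x(T)$, where $x$ is the solution with $x(0)=0$. The attainable set $\mathcal A$ consists of the points reached by admissible controls.

$c)$ The interior bang-bang principle holds if every point of the relative interior $\ri\mathcal A$ is reached by a bang-bang control.
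\end{definition}

The substitution $y=\chi(0,t)x$ transforms (\ref{lin}) into
\begin{equation}\label{red}
\partial_\alpha y=H_\alpha(t)u_\alpha(t),\qquad H_\alpha(t)=\chi(0,t)N_\alpha(t).
\end{equation}
So a control and an initial state determine exactly one solution. By the Poincar\'e lemma, a bounded $u$ is a control if and only if
\begin{equation}\label{cic}
H_\alpha\,\partial_\beta u_\alpha-H_\beta\,\partial_\alpha u_\beta=(\partial_\alpha H_\beta)u_\beta-(\partial_\beta H_\alpha)u_\alpha,\qquad\alpha,\beta=\overline{1,m},
\end{equation}
in the sense of distributions. For $u$ of class $\mathcal C^1$, these are the conditions defining the control space in \cite{GU}.

The set $\mathcal A$ is convex and contains $0$, so $\ri\mathcal A\ne\emptyset$. A different initial state would only translate it. The attainable sets of (\ref{lin}) and (\ref{red}) differ by the invertible matrix $\chi(T,0)$, and in the proofs we work with (\ref{red}).

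\begin{theorem}\label{full}
Suppose that $\rank N_\alpha(t)=n$ for all $t\in\overline\Omega$ and all $\alpha$. Then, for all polytopes, $\mathcal A$ has nonempty interior, and each interior point is reached by a bang-bang control satisfying $(\ref{upper})$.
\end{theorem}

\begin{proof}
The convex sets $V_\alpha(t)=H_\alpha(t)U_\alpha$ contain a fixed ball centred at $0$, and they are Lipschitz in $t$ for the Hausdorff distance. Let $\mathcal S$ be the set of increments $z(T)-z(0)$ of the smooth functions $z$ with $\partial_\alpha z(t)\in\inter V_\alpha(t)$ on $\overline\Omega$. It is convex, and linear functions show that it is a neighbourhood of $0$. By Theorem \ref{flex}, every point of $\mathcal S$ is reached by a bang-bang control satisfying (\ref{upper}).

Let $y$ be the solution for an admissible control, and let $t_*$ be the centre of $\Omega$. For small $\sigma>0$, the function
$$t\mapsto(1-\sigma)^{-1}y\big(t_*+(1-\sigma)(t-t_*)\big)$$
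is defined near $\overline\Omega$. Mollify it with a sufficiently small radius, at most $\sigma$. We obtain smooth functions $z_\sigma\to y$, uniformly on $\overline\Omega$, with
$$\partial_\alpha z_\sigma(t)\in V_\alpha(t)+\overline B(0,C\sigma)\subseteq(1+C'\sigma)V_\alpha(t).$$
The increment of $z_\sigma/(1+2C'\sigma)$ belongs to $\mathcal S$. Hence $\mathcal A\subseteq\overline{\mathcal S}$, and convexity gives $\inter\mathcal A\subseteq\mathcal S$.
\end{proof}

We also need the single-time principle. It is classical \cite{LS}, \cite{Ha}, \cite{Le}, and we include a short proof of the form used here.

\begin{proposition}\label{single}
Let $H$ be an $n\times k$ matrix function, analytic near $[0,l]$, and let $U$ be a polytope. Every point of the relative interior of
$$\Big\{\int_0^lH(\tau)v(\tau)\,\mathrm d\tau:\ v:[0,l]\to U\mbox{ measurable}\Big\}$$
is obtained from a function $v$ with values in the vertices and with finitely many switchings.
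\end{proposition}

\begin{proof}
Let $e^1,\dots,e^q$ be the vertices. Choose a polynomial $\psi$ outside the linear span of the entries of $H$. For $\xi$ in the given set, let $F(\xi)$ be the maximum of $\int\psi\sum_i i\,\theta_i$ over the measurable probability vectors $\theta(\tau)$ with $\int H\sum_i\theta_ie^i=\xi$. The maximum exists by weak$^*$ compactness.

The function $F$ is concave, so it has a supergradient $b$ at a relative interior point $\xi$. A maximizer for $\xi$ then maximizes $\int\sum_i\theta_i\,(i\psi-b^\top He^i)$ among all measurable probability vectors. The analytic functions $i\psi-b^\top He^i$ are pairwise distinct, so two of them take the same value at only finitely many points. Between these points, $\theta$ selects the index of the largest function.
\end{proof}

For the rest of this section, {\it $M_\alpha$ and $N_\alpha$ are real analytic on $D$, and each $N_\alpha$ has constant rank}. We introduce the matrices
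$$
\Lambda_{\alpha\beta}=\partial_\alpha N_\beta-M_\alpha N_\beta,\qquad\alpha\ne\beta .
$$
They satisfy $\partial_\alpha H_\beta=\chi(0,t)\Lambda_{\alpha\beta}$.

\begin{definition}
A pair of indices $\alpha\ne\beta$ is uncoupled if $\Lambda_{\alpha\beta}=\Lambda_{\beta\alpha}=0$ on $D$. It is matched if
$$
\im N_\alpha(t)=\im N_\beta(t)\supseteq\im\Lambda_{\alpha\beta}(t)+\im\Lambda_{\beta\alpha}(t),\qquad\forall t\in D.
$$
The system is of type {\rm I} if all pairs are uncoupled. It is of type {\rm II} if it is not of type {\rm I} and every pair is uncoupled or matched. Otherwise it is of type {\rm III}.
\end{definition}

\begin{definition}
A statement holds for polytopes in generic position if, for any polytopes $U_1,\dots,U_m$, it holds for $S_1U_1,\dots,S_mU_m$ whenever the invertible matrices $(S_1,\dots,S_m)$ lie outside a finite union of hyperplanes of $\mathcal M_k(\R)^m$. The hyperplanes may depend on the system and on the $U_\alpha$.
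\end{definition}

Equivalently, one may keep the polytopes, for instance the cube $[-1,1]^k$, and replace $N_\alpha$ by $N_\alpha S_\alpha$. This does not change the type.

\begin{theorem}\label{main}
Let the coefficients of $(\ref{lin})$ be analytic, with each $N_\alpha$ of constant rank. The interior bang-bang principle holds for all polytopes if and only if the system is of type {\rm I} or {\rm II}. More precisely:

$i)$ In type {\rm I}, for all polytopes, each point of $\ri\mathcal A$ is reached by a bang-bang control such that $u_\alpha$ depends only on $t^\alpha$ and has finitely many switchings.

$ii)$ In type {\rm II}, for all polytopes, each point of $\ri\mathcal A$ is reached by a bang-bang control with $\omega_\Omega(u,h)\le C\sqrt h$. For polytopes in generic position, every bang-bang control on every box $O\subseteq\Omega$ satisfies
$$\liminf_{h\to0}h^{-1/2}\omega_O(u,h)>0.$$

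$iii)$ In type {\rm III}, for polytopes in generic position, there is no bang-bang control on any box $O\subseteq\Omega$.
\end{theorem}

\begin{proof}
The equivalence follows from $i)$--$iii)$. The matrix $\chi(t,0)$ is obtained by solving a linear ODE along the segment from $0$ to $t$, so it is analytic, and so are the $H_\alpha$. Put $B_\alpha(t)=\im H_\alpha(t)$. Let $\Pi_\alpha(t)$ be the orthogonal projector onto $B_\alpha(t)^\perp$; it is analytic because the rank is constant. A pair is uncoupled when $\partial_\alpha H_\beta=\partial_\beta H_\alpha=0$. It is matched when
$$
B_\alpha\equiv B_\beta,\qquad\Pi_\beta\,\partial_\alpha H_\beta=\Pi_\beta\,\partial_\beta H_\alpha=0 .
$$

\smallskip
{\it Step 1. Decomposition in types {\rm I} and {\rm II}.} We divide the indices into classes $J$. In type I, each index forms its own class. In type II, two indices are in the same class when $B_\alpha\equiv B_\beta$. In both cases, indices from different classes are uncoupled. Hence, for $\alpha\in J$, the matrix $H_\alpha$ depends only on $t^J=(t^\beta)_{\beta\in J}$.

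Let $\mathcal A_J$ be the attainable set of the equations (\ref{red}) with $\alpha\in J$, in the variables $t^J$. We claim that
\begin{equation}\label{sum}
\mathcal A=\sum_J\mathcal A_J .
\end{equation}
A sum of solutions $y_J(t^J)$ of the subsystems solves (\ref{red}), which gives one inclusion.

Conversely, let $y$ be the solution for an admissible control. For almost all values of the variables outside $J$, the restriction of $y$ solves the subsystem $J$ with an admissible control. This remains true for all values of those variables, including the boundary values, by the continuity of $y$ and the weak$^*$ compactness of the set of functions with values in $U_\alpha$. We pass from $0$ to $T$ by changing the groups $t^J$ one after another. The corresponding increments of $y$ lie in the sets $\mathcal A_J$, and (\ref{sum}) follows.

\smallskip
{\it Step 2. Existence of bang-bang controls.} The relative interior of a sum of convex sets is the sum of their relative interiors \cite[Corollary 6.6.2]{Ro}. So it is enough to reach the points of each $\ri\mathcal A_J$. For a class with one index we use Proposition \ref{single}. This proves $i)$.

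Let $J$ have at least two indices, with the common image $B$ and projector $\Pi$. Given $\beta\in J$, choose $\alpha\in J$, $\alpha\ne\beta$. Whether this pair is uncoupled or matched, we have $\Pi\,\partial_\beta H_\alpha=0$. Write $\Pi'=\partial_\beta\Pi$. Differentiating $\Pi H_\alpha=0$ gives $\Pi'H_\alpha=0$, that is, $\Pi'=\Pi'\Pi$. By transposition, $\Pi'=\Pi\,\Pi'$. Differentiating $\Pi=\Pi^2$ now gives $\Pi'=2\Pi'$, so $\Pi'=0$.

Thus $B$ is a constant subspace, and every $H_\alpha$, $\alpha\in J$, maps $\R^k$ onto $B$. If $B=0$, any constant vertices will do. Otherwise we apply Theorem \ref{full} to the subsystem, with the state space $B$. Each class provides a control satisfying (\ref{upper}), and so does their combination. This proves the first part of $ii)$.

\smallskip
{\it Step 3. Generic position.} For vertices $e_\alpha\ne e'_\alpha$ of $U_\alpha$ and $e_\beta$ of $U_\beta$, put
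$$
k_{\alpha\beta}(t,e)=(\partial_\alpha H_\beta)e_\beta-(\partial_\beta H_\alpha)e_\alpha .
$$
This is the defect of the system (\ref{red}). Consider the following finite list of analytic functions of $t$:
\begin{equation}\label{list}
\begin{array}{ll}
H_\alpha(e_\alpha-e'_\alpha),&\mbox{if }H_\alpha\not\equiv0;\\[1mm]
\Pi_\beta H_\alpha(e_\alpha-e'_\alpha),&\mbox{if }\Pi_\beta H_\alpha\not\equiv0;\\[1mm]
k_{\alpha\beta}(\cdot,e),&\mbox{if the pair is not uncoupled};\\[1mm]
\Pi_\beta\,k_{\alpha\beta}(\cdot,e),&\mbox{if }B_\alpha\equiv B_\beta\mbox{ and the pair is not matched}.
\end{array}
\end{equation}
When $U_\alpha$ is replaced by $S_\alpha U_\alpha$, each function depends linearly on $(S_1,\dots,S_m)$. None of these linear maps is zero, because the vertices and their differences are nonzero. So, outside finitely many hyperplanes, no function in (\ref{list}) vanishes identically. We fix such polytopes. By analyticity, all these functions are nonzero on an open subset $D'\subseteq D$ of full measure.

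In type II, some pair is not uncoupled, so its defect is nonzero on $D'$ for every $e$. Theorem \ref{rigid} gives the second part of $ii)$.

\smallskip
{\it Step 4. Type {\rm III}.} Let the pair $\alpha,\beta$ be neither uncoupled nor matched, and suppose that $u$ is a bang-bang control on a box $O$. After shrinking the box, $\overline O\subset D'$.

We use the following observation. Let $F$ be a smooth matrix function with $F(t)(e_\alpha-e'_\alpha)\ne0$ on $\overline O$ for all distinct vertices. If the distribution $F\,\partial_\beta u_\alpha$ is a bounded function, then $\partial_\beta u_\alpha=0$. Indeed, $\partial_\beta(Fu_\alpha)$ is bounded, so
$$\big|F(t)\big(u_\alpha(t+h\mathbf i_\beta)-u_\alpha(t)\big)\big|\le C|h|\qquad\mbox{a.e.}$$
For small $h$, the two vertices must coincide.

The right-hand side of (\ref{cic}) is the bounded function $k_{\alpha\beta}(t,u(t))$. If $B_\alpha\equiv B_\beta$, we multiply (\ref{cic}) by $\Pi_\beta$ and obtain $\Pi_\beta k_{\alpha\beta}(t,u(t))=0$ a.e. This contradicts the last line of (\ref{list}).

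Otherwise, exchanging the indices if necessary, $\Pi_\beta H_\alpha\not\equiv0$. The same multiplication shows that $\Pi_\beta H_\alpha\,\partial_\beta u_\alpha$ is bounded, so $\partial_\beta u_\alpha=0$. Then $H_\beta\,\partial_\alpha u_\beta$ is bounded, by (\ref{cic}). Either $H_\beta\equiv0$, or the observation gives $\partial_\alpha u_\beta=0$. In both cases (\ref{cic}) becomes $k_{\alpha\beta}(t,u(t))=0$ a.e., contrary to the third line of (\ref{list}).
\end{proof}

\section{Bang-bang controlled autonomous \\linear PDE system of first order}

Let now $M_\alpha$ and $N_\alpha$ be constant, with $M_\alpha M_\beta=M_\beta M_\alpha$. The hypotheses of Theorem \ref{main} hold automatically. We have $\Lambda_{\alpha\beta}=-M_\alpha N_\beta$, and the defect of (\ref{lin}) is
$$K_{\alpha\beta}=M_\beta N_\alpha e_\alpha-M_\alpha N_\beta e_\beta .$$
Theorems \ref{main} and \ref{rigid} give the following result.

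\begin{theorem}\label{auto}
For an autonomous system with commuting matrices $M_\alpha$, the interior bang-bang principle holds for all polytopes if and only if every pair $\alpha\ne\beta$ satisfies at least one of the conditions

$a)$ $M_\alpha N_\beta=M_\beta N_\alpha=0$;

$b)$ $\im N_\alpha=\im N_\beta$, and this subspace is invariant under $M_\alpha$ and $M_\beta$.

\noindent In this case, the bang-bang controls can be chosen to satisfy $(\ref{upper})$. If the polytopes are such that no choice of vertices verifies all the equalities $M_\alpha N_\beta e_\beta=M_\beta N_\alpha e_\alpha$, then every bang-bang control satisfies $(\ref{lower})$ on every box $O\subseteq\Omega$.
\end{theorem}

\begin{example}
The exponent $1/2$ already occurs for $m=2$, $n=k=1$:
$$
\partial_1x=x+u_1,\qquad\partial_2x=u_2,\qquad U_1=U_2=[-1,1].
$$
\end{example}

Following the edges of $\Omega$ through $(T^1,0)$, we find $|x(T)|\le a$, where $a=\exp(T^1)-1+T^2$. The solution
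$$x(t)=\exp(t^1)-1+t^2\exp(t^1-T^1)$$
has an admissible control and attains this bound. Hence $\mathcal A=[-a,a]$. The system is of type II, and $K_{12}=-e_2\ne0$ for all vertices. So every point of $(-a,a)$ is reached with $u_1,u_2=\pm1$ and a switching modulus of exact order $\sqrt h$. No bang-bang control is constant on an open set.

\begin{example}
The gramian condition and the rank condition of {\rm\cite[Theorem 4.2]{GU}} do not imply the existence of a bang-bang control. Let $m=n=2$, $k=1$ and
$$
M_1=M_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
N_1=\begin{pmatrix}1\\0\end{pmatrix},\qquad N_2=\begin{pmatrix}0\\1\end{pmatrix}.
$$
\end{example}

Both sides of the gramian condition
$$M_1N_2N_2^\top+N_2N_2^\top M_1^\top=M_2N_1N_1^\top+N_1N_1^\top M_2^\top$$
are equal to $M_1$, and $N_1,N_2$ span $\R^2$. By the quoted theorem, the system is completely controllable. It is of type III. Its integrability conditions are
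$$\partial_2u_1=-u_2,\qquad\partial_1u_2=-u_1 .$$
If $u_1$ takes only two values and $u_2$ is bounded, the first equation forces $\partial_2u_1=0$, hence $u_2=0$. So there is no bang-bang control, for any intervals $U_1,U_2$ around $0$.

\begin{example}\label{boundary}
In type {\rm II}, the relative interior cannot be replaced by the whole attainable set, and a time optimal problem may have solutions but no bang-bang solution. Let $m=n=k=2$, $U_1=U_2=[-1,1]^2$ and
$$
M_1=M_2=N_1=I_2,\qquad N_2=\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
\xi=\begin{pmatrix}\exp(2)-1\\0\end{pmatrix}.
$$
\end{example}

For an admissible control, the function $\phi=\exp(-t^1-t^2)(x^1+1)$ is nonincreasing in both variables, and $\phi(0)=1$. So $x(T)=\xi$ requires $T^1+T^2\ge2$. If $T^1+T^2=2$, the point $\xi$ is reached by $u_1=(1,0)^\top$, $u_2=(1,1)^\top$, with the solution
$$x_*(t)=\big(\exp(t^1+t^2)-1,\ 0\big)^\top.$$
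For such $T$, every admissible control reaching $\xi$ has $\phi\equiv1$. This forces $u_2=(1,1)^\top$, hence $\partial_2x^2=x^2$. The second component of $u_1$ is $v=\partial_1x^2-x^2$, and it satisfies $\partial_2v=v$. This is impossible for $v=\pm1$.

If $T^1+T^2>2$, we have $\theta x_*(T)=\xi$ for some $\theta\in(0,1)$, and Theorem \ref{flex} applies to $\bar x=\theta x_*$. Thus bang-bang controls approach the minimal value $2$ of $T^1+T^2$, without attaining it.

\begin{example}\label{special}
Generic position cannot be omitted from Theorem $\ref{main}$. Let $M_\alpha=M$, $N_\alpha=N$ and $U_\alpha=U$ for all $\alpha$, with $MN\ne0$.
\end{example}

This system is of type II if $\im N$ is invariant under $M$, and of type III otherwise. Along a monotone chain of edges from $0$ to $T$, an admissible solution gives a trajectory of $\dot z=Mz+Nv$, $v\in U$, of duration $T^1+\dots+T^m$. Conversely, such a trajectory gives the solution $x(t)=z(t^1+\dots+t^m)$. By Proposition \ref{single}, each point of $\ri\mathcal A$ is reached by a bang-bang control which switches on finitely many parallel hyperplanes.

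\section{Comments}

The example in \cite[Section 5]{GU} has $M_\alpha=0$, $N_\alpha=1$, $u_2=0$, and $u_1$ equal to the indicator of the half-plane $t^1+t^2\ge1$. It satisfies the integrability conditions on each side of the switching line. However, $\partial_2u_1$ is a nonzero measure on that line, so it is not a control in the sense of Definition \ref{control}.

The controls in Theorem \ref{main}, $ii)$ show the opposite behaviour. For polytopes in generic position, none of their values satisfies the integrability conditions as a constant control. Yet the conditions hold in the sense of distributions, and the Cauchy problem has exactly one Lipschitz solution. The defect is compensated by switchings at all scales. In particular, a multitime bang-bang principle with piecewise constant controls holds for all polytopes only in type I.

The estimate (\ref{upper}) says that $u$ belongs to the Besov space $B^{1/2}_{1,\infty}(\Omega)$. For a function with finitely many values, the $p$-th power of the $L^p$ modulus of continuity is comparable to the switching modulus. So, for $0<\sigma<1$ and $1\le p<\infty$, a control satisfying both (\ref{lower}) and (\ref{upper}) on $\Omega$ belongs to $W^{\sigma,p}(\Omega)$ exactly when $\sigma p<1/2$. It does not have bounded variation. In the same way, Theorem \ref{rigid} gives $\mathbf 1_A\notin W^{1/2,1}(O)$. For Lipschitz graphs, this is the limiting case of \cite[Theorem 1.1.3]{AMM}, which assumes an exponent greater than $1/2$.

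Two questions are not settled here. Example \ref{boundary} shows that bang-bang controls can miss boundary points of $\mathcal A$ in type II, and we do not describe the boundary points that they reach. Example \ref{special} shows that a system of type III can satisfy the interior principle for special polytopes, and we do not classify these polytopes.

\end{document}
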